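# Hironaka decompositions and the width of invariant networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Hironaka network feeds the primary invariants of a group to a neural network and multiplies the outputs by the secondary invariants. We ask how wide its last hidden layer must be for $n$ identical particles with complex momenta in $d$ dimensions, and how much of this width is the price of having no redundant inputs. The width needed is exactly the number of secondaries. The least possible number is $\exp((\kappa_d+o(1))n^2)$ for an explicit constant, with $\kappa_4=2/3$. If the inputs may be inhomogeneous, the optimal width is the multiplicity of the invariant algebra. We show that this is $\exp(\Theta(n\log n))$, and $(n!)^{1/2+o(1)}$ when $d=2$. A single redundant input brings the optimal width down to $dn-O(\sqrt n)$.

## 1 Introduction

A network that is told the symmetries of a problem does not have to learn them. Haddadin [1] proposed telling it by means of a Hironaka decomposition (HD) of the invariant algebra. The primaries $\theta_j$ serve as inputs, and the secondaries $\eta_k$ enter only at the output:
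$$\hat f=\sum_k\eta_k\sum_{i=1}^Nc_{ki}\,\sigma\Big(\sum_jw_{ij}\theta_j+h_i\Big).\tag{1}$$
Unlike a set of minimal algebra generators (MAG), the inputs are algebraically independent. In the experiments of [1], these networks did best once $N$ was comparable to the number of secondaries, and it was argued heuristically that such a width is needed.

In this work, we ask what width is really forced, and by what. Primaries have two special features: they are homogeneous, and there are as few of them as possible. We give these up one at a time. For $n$ identical particles in four dimensions, the outcome is as follows.

| Inputs | Least width for universality |
|---|---|
| The $4n-6$ primaries of a HD | $\exp((\tfrac23+o(1))n^2)$ |
| Any $4n-6$ invariant polynomials | $\exp(\Theta(n\log n))$ |
| Any $4n-5$ invariant polynomials | $4n-O(\sqrt n)$ |

The first line is a joint effect of the two symmetries. Lorentz invariance alone admits a HD with at most $2^{4n-6}$ secondaries, and permutation invariance alone admits one with $(n!)^3$. Our proof also shows that every HD has a primary of degree at least $e^{(1/6-o(1))n}$. Gripaios, Haddadin and Lester [2, §2.3] found power-sum primaries for $n=d+1$ and left open what form primaries might take for larger $n$. We see that no construction with polynomially bounded degrees exists.

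Section 2 defines the width and states the main theorem. Section 3 relates width to the number of sheets of a covering. Sections 4, 5 and 6 treat the three lines of the table, and Section 7 discusses what remains open. Two appendices deal with $d=2$.

Universality with invariant inputs goes back to Yarotsky [3]. That $2D+1$ separating invariants suffice on a quotient of dimension $D$ is well known; see [4] for its use in learning, and [5] for degree bounds for separating point clouds. Secondaries are interpreted as resolving sheets in [6]. The method of Section 4, which uses fixed loci of roots of unity, comes from Dixmier and from Brouwer, Draisma and Popoviciu [7]. It has recently given exponential degrees for matrix invariants [8, §6.1.2]. Our contribution there is to find the fixed loci for particles. The lower bound in Section 6 adapts a connectedness argument of Dufresne [9], extended in [10]. We know of no earlier determination of any of the three growth rates above.

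## 2 Setting the stage: the width of a network

Fix $d\ge2$, let $n\ge d$, and put $V=\mathbb C^d$. Implied constants may depend on $d$. We write
$$B=\mathbb C[V^n]^{SO(d)},\qquad A=B^{S_n},\qquad Y=\operatorname{Spec}A,\qquad D=\dim Y=dn-\binom d2.$$
Let $\pi:V^n\to Y$ be the quotient map and $o=\pi(0)$. Scaling the momenta makes $\mathbb C^*$ act on $Y$. We denote by $e(A)$ the Hilbert–Samuel multiplicity of $Y$ at $o$, and use the standard properties of multiplicities and reductions [11]. With $r=\lfloor d/2\rfloor$, we choose coordinates on $V$ such that $p\cdot p=\sum_{a\le r}u_av_a$, with an extra term $z^2$ if $d$ is odd.

We need three groups of known facts.

**Algebra.** Both $A$ and $B$ are Cohen–Macaulay. Since $B$ is finite over the algebra of dot products, it has a set of quadratic primaries. The first $n^2$ power sums of the entries of the Gram matrix $(p_i\cdot p_j)$ have degrees at most $2n^2$, and their only common zero on $Y$ is $o$. Derksen [12] proved that if invariants of degree at most $\tau$ cut out the nullcone, then those of degree at most $\max(2,\frac38D\tau^2)$ generate. So the MAG of $A$ have degrees bounded by an integer $\beta=O(n^5)$.

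**Topology.** The map $\pi$ is proper and surjective on a suitable closed subset of $V^n$ [13]. Continuous invariant functions are constant on the fibres of $\pi$, so they are exactly the continuous functions on $Y$. By scaling, the image $X\subset Y$ of the closed unit ball is a compact neighbourhood of $o$. We take $X$ as our domain.

**Slices.** Suppose that the Gram matrix of $x\in V^n$ has rank at least $d-1$. By Witt's theorem the orbit of $x$ is closed, and its stabiliser $\Gamma\subset SO(d)\times S_n$ embeds in $S_n$. Luna's slice theorem [14] identifies the analytic germ of $Y$ at $\pi(x)$ with that of $E/\Gamma$ at $0$. Here $E\cong\mathbb C^D$ is any $\Gamma$-stable complement to the tangent space of the orbit. The action on $E$ is faithful, because generic stabilisers in $V^n$ are trivial.

Setting $\xi_i=\sum_kc_{ki}\eta_k$ puts the network (1) in the form
$$\hat f=\sum_{i=1}^N\xi_i\cdot\varphi_i(\theta).\tag{2}$$
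A deeper network has the same form, with $N$ the size of its last hidden layer.

**Definition 2.1 (Width).** For inputs $\theta\in A^m$, the width $w(\theta)$ is the least $N$ for which there are $\xi_1,\dots,\xi_N\in A$ such that the functions (2), with $\varphi_i:\mathbb C^m\to\mathbb C$ continuous, are dense in $C(X)$. If there is no such $N$, then $w(\theta)=\infty$.

Earlier layers can approximate any continuous $\varphi_i$ [15], so $w$ isolates the obstruction that enlarging those layers cannot remove. Fewer than $D$ inputs never suffice, by Lemma 3.1 below.

**Theorem 2.2 (Three regimes).** *Let $\kappa_d=\frac12\left(1+\frac13+\dots+\frac1{2r-1}\right)$.*

1. *For the primaries $\theta$ of any HD of $A$, the width $w(\theta)$ is the number of secondaries. Its minimum over all HDs is $\exp((\kappa_d+o(1))n^2)$.*
2. *The minimum of $w(\theta)$ over $\theta\in A^D$ is $e(A)$, and*
$$(n!)^{(d-1)/2-o(1)}\le e(A)\le(n!)^{2d-1+o(1)}.$$
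*For $d=2$, we have $e(A)=(n!)^{1/2+o(1)}$.*
3. *If $D<m\le2D+1$ and $n\ge4d^2$, then*
$$2D-m-3d\sqrt n\ \le\ \min_{\theta\in A^m}w(\theta)\ \le\ 2D+2-m.$$

## 3 Counting sheets

We begin with a special case of Nachbin's localisation principle [16].

**Lemma 3.1 (Fibre test).** *The functions (2) are dense in $C(X)$ if and only if $\xi_1,\dots,\xi_N$ span all functions on each fibre of $\theta|_X$.*

*Proof:* On a fibre, every network lies in the span of the $\xi_i$, which is a closed subspace. By Tietze's theorem, density forces this span to contain every continuous function on the fibre. The fibre is therefore finite, and the condition holds.

Conversely, fix $f\in C(X)$ and $\epsilon>0$. For each $t\in\theta(X)$, choose constants with $f=\sum c_i\xi_i$ on the fibre over $t$. By compactness, the same constants give an error below $\epsilon$ over a neighbourhood of $t$. Patching them with a partition of unity gives the $\varphi_i$. $\square$

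The secondaries of a HD pass this test, since they span the coordinate ring of every fibre. This recovers the universality of HD networks. (The proof in [1] assumes that holomorphic polynomials are dense among continuous complex functions, which is false, so a replacement is needed.)

Now let $\theta\in A^D$, and suppose that $o$ is isolated in its fibre. Since $Y$ is Cohen–Macaulay, $\theta$ is near $o$ a branched covering of degree
$$\mu(\theta)=\dim_{\mathbb C}\mathcal O_{Y,o}/(\theta-\theta(o)).$$
We have $\mu(\theta)\ge e(A)$, with equality for $D$ general linear combinations of the MAG. For a HD, $\mu(\theta)$ is the number of secondaries. If $o$ is not isolated in its fibre, then $w(\theta)=\infty$ by Lemma 3.1.

In (1), the $\xi_i$ are trained along with everything else. The next theorem shows that this extra freedom does not help.

**Theorem 3.2 (Width and sheets).** *Let $\theta\in A^D$, with $o$ isolated in its fibre. There is an $f\in C(X)$ which is not a uniform limit of functions (2) with $N<\mu(\theta)$, even if the $\xi_i$ vary in a fixed finite-dimensional subspace of $A$. Moreover, $w(\theta)=\mu(\theta)$ for every HD, and $\min_{\theta\in A^D}w(\theta)=e(A)$.*

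*Proof:* Write $\mu=\mu(\theta)$. Over a small closed ball $\Omega\subset\mathbb C^D$ avoiding the branch locus, $\theta$ has disjoint holomorphic sections $s_1,\dots,s_\mu:\Omega\to X$. Choose a continuous $f$ with
$$f(s_a(t))=\bar t_1^{\,a-1}\qquad(t\in\Omega,\ 1\le a\le\mu).$$
Given a network with $N<\mu$, Cramer's rule provides a holomorphic vector $\lambda(t)\not\equiv0$ in the kernel of the matrix $(\xi_i(s_a(t)))$. Its nonzero entries are, up to sign, minors of that matrix, the empty minor being $1$. Thus
$$\sum_a\lambda_a(t)\hat f(s_a(t))=0,$$
and $\lambda$ lies in a finite-dimensional space independent of the network.

If a sequence of networks converged to $f$, we could normalise their vectors $\lambda$ and pass to a limit. This would give $\sum_a\lambda_a(t)\bar t_1^{\,a-1}=0$ with $\lambda\not\equiv0$ holomorphic. Repeated differentiation in $\bar t_1$ shows that this is impossible.

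Hence $w(\theta)\ge\mu(\theta)\ge e(A)$. For a HD, the secondaries give $w(\theta)\le\mu(\theta)$.

Finally, take $\theta$ with $\theta(o)=0$ and $\mu(\theta)=e(A)$, and let the $\xi_i\in A$ form a basis of $\mathcal O_{Y,o}/(\theta)$. By Nakayama's lemma and coherence, they generate $\theta_*\mathcal O_U$ for a small analytic neighbourhood $U$ of $o$ on which $\theta$ is finite. So they pass the fibre test on $U$. Choose $\epsilon>0$ with $\epsilon X\subset U$. Then $\theta(\epsilon\,\cdot)$ and the $\xi_i(\epsilon\,\cdot)$ pass the test on $X$. $\square$

The number of sheets is controlled by the degrees of the inputs.

**Lemma 3.3.** *If $\deg\theta_j\le k_j$ and $o$ is isolated in its fibre, then $n!\,\mu(\theta)\le\prod k_j$. If the $\theta_j$ are primaries of degrees $k_j$, then also $n!\,\mu(\theta)\ge2^{-D}\prod k_j$.*

*Proof:* A general nearby fibre has $\mu(\theta)$ isolated points near $o$, each with $n!$ preimages in $\operatorname{Spec}B$. The corresponding fibre in $V^n$ therefore has at least $n!\,\mu(\theta)$ irreducible components. By Bézout's theorem it has at most $\prod k_j$.

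Primaries of $A$ are also primaries of $B$, with $n!\,\mu(\theta)$ secondaries. The number of secondaries divided by the product of the primary degrees is the leading coefficient of the Hilbert series at $t=1$, so it is the same for all HDs of $B$. Quadratic primaries show that it is at least $2^{-D}$. $\square$

## 4 The number of secondaries

Let $s_n$ be the least number of secondaries in a HD of $A$. Let $f(q)$ be the dimension of the locus in $Y$ fixed by a primitive $q$-th root of unity, and let $\Lambda$ be von Mangoldt's function.

**Lemma 4.1 (Fixed loci).** *Put*
$$F(q)=\max_{0\le c\le r}c(n-cq)=\sum_{c=1}^r\max\big(0,\,n-(2c-1)q\big).$$
*Then $f(q)\ge F(q)$ for all $q$. For odd primes $q>\sqrt n$, we have $f(q)\le F(q)+3dn/q$. For prime powers $q>2n$, we have $f(q)=0$.*

*Proof:* Let $\zeta$ be a primitive $q$-th root of unity, and take $c\le r$ with $cq\le n$. For each $a\le c$, place $q$ particles on the $v_a$-axis, at $v_a=\zeta^{2j}$ for $0\le j<q$. Place the other $n-cq$ particles anywhere in the span of the axes $u_1,\dots,u_c$.

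Now scale by $\zeta$ and apply the rotation $(u_a,v_a)\mapsto(\zeta^{-1}u_a,\zeta v_a)$. This permutes the first $cq$ particles and fixes the rest. So all these configurations give fixed points of $Y$. Their Gram matrices record the $c(n-cq)$ free coordinates, whence $f(q)\ge c(n-cq)$.

For the upper bounds, recall that $Y$ is finite over the space of Gram matrices modulo $S_n$. The Gram matrix $Q$ of a fixed point has rank at most $d$ and satisfies
$$Q_{\sigma(i)\sigma(j)}=\omega Q_{ij},\qquad\omega=\zeta^2,$$
for some permutation $\sigma$. It suffices to bound the dimension of the set of solutions for each $\sigma$.

If $q>2n$ is a prime power, then the order of $\omega$ is a prime power exceeding $n$. It does not divide the order of $\sigma$, so $Q=0$.

Let $q>\sqrt n$ be an odd prime. Raising $\sigma$ and $\omega$ to a power prime to $q$, we may assume that $\sigma$ has $c$ cycles of length $q$ and $n-cq$ fixed points. Consider the three blocks of $Q$.

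* The block between fixed indices is zero.
* The mixed block is determined by one row from each cycle, that is, by a $c\times(n-cq)$ matrix $M$. Because of the zero block, $2\operatorname{rank}M\le\operatorname{rank}Q\le d$. So $M$ depends on at most $\min(c,r)(n-cq+c)\le F(q)+rc$ parameters.
* The remaining block is a bilinear form on the sum of $q$ eigenspaces of $\sigma$, each of dimension $c$. It pairs each eigenspace with just one eigenspace. It thus consists of $c\times c$ blocks whose ranks sum to at most $d$, and depends on at most $2dc$ parameters.

Since $c\le n/q$, the bound follows. $\square$

**Lemma 4.2.** *We have $\log s_n=\sum_q\Lambda(q)f(q)+O(n\log n)$.*

*Proof:* A homogeneous invariant whose degree is not divisible by $q$ vanishes on the $q$-th fixed locus. The primaries cut this cone down to $o$, so at least $f(q)$ of their degrees $k_j$ are divisible by $q$. Since $\log k=\sum_{q\mid k}\Lambda(q)$, we get $\sum_j\log k_j\ge\sum_q\Lambda(q)f(q)$.

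Conversely, put
$$k_j=\beta^2\operatorname{lcm}\{q:f(q)\ge j\}\qquad(1\le j\le D).$$
Since $f(q')\ge f(q)$ whenever $q'\mid q$, these numbers are finite and
$$\sum_j\log k_j=\sum_q\Lambda(q)f(q)+2D\log\beta.$$
We construct primaries of these degrees in the order $j=D,\dots,1$. Suppose that those already chosen cut out a set of pure dimension $j$, and let $W$ be one of its components. Let $g$ be the greatest common divisor of the degrees of the MAG that do not vanish on $W$. The $g$-th roots of unity fix $W$ pointwise, so $f(g)\ge j$ and $g\mid k_j$.

Every multiple of $g$ which is at least $\beta^2$ is a nonnegative integer combination of those degrees. Hence some monomial in the MAG of degree $k_j$ does not vanish on $W$. A general invariant of degree $k_j$ then vanishes on no component, which completes the step.

Lemma 3.3 converts both estimates into the claim. $\square$

*Proof of Theorem 2.2(1):* The first statement is in Theorem 3.2. The prime powers for which Lemma 4.1 gives no upper bound have total $\Lambda$-weight $O(\sqrt n)$, and $f,F=O(n)$ everywhere. Also $\sum_{q\le2n}\Lambda(q)/q=O(\log n)$. Writing $\psi_1(x)=\sum_{q\le x}\Lambda(q)(x-q)$, we obtain
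$$\log s_n=\sum_{c=1}^r(2c-1)\,\psi_1\!\Big(\frac n{2c-1}\Big)+O(n^{3/2}).\tag{3}$$
The prime number theorem gives $\psi_1(x)\sim x^2/2$, so $\log s_n\sim\kappa_dn^2$. $\square$

Taking geometric means, every HD has a primary of degree at least $\exp((\kappa_d/d-o(1))n)$.

A sharp error term is out of reach for a familiar reason. For $d=4$, the estimate $\log s_n=\frac23n^2+O(n^{3/2})$ is *equivalent to the Riemann hypothesis*. Indeed, with $R(x)=\psi_1(x)-x^2/2$, equation (3) turns it into $R(x)+3R(x/3)=O(x^{3/2})$. By iteration this is equivalent to $R(x)=O(x^{3/2})$, a classical form of the hypothesis.

## 5 Giving up homogeneity

Inhomogeneous inputs escape the divisibility conditions of Section 4. Let $Z_k\subset Y$ be the common zero set of the homogeneous invariants of positive degree at most $k$.

**Lemma 5.1.** *If $\dim Z_{k_j}<j$ for $j=1,\dots,D$, then $n!\,e(A)\le\prod k_j$.*

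*Proof:* For $j=D,\dots,1$, let $\theta_j$ be a general invariant of degree at most $k_j$ with no constant term. No $j$-dimensional component of the zero set of the earlier choices lies in $Z_{k_j}$, so $\theta_j$ lowers the dimension to $j-1$. Thus $o$ is isolated in its fibre, and Lemma 3.3 applies. $\square$

Taking every $k_j=2n^2$ gives $e(A)\le(n!)^{2d-1+o(1)}$.

For the lower bound, we spend a small fraction of the particles on regular polygons. Their symmetry forces almost all invariants of the other particles to vanish to high order.

**Theorem 5.2.** *We have $e(A)\ge(n!)^{(d-1)/2-o(1)}$.*

*Proof:* For large $n$, put $k=\lfloor n/\log n\rfloor$, $b=\lfloor\sqrt k\rfloor$ and $M=n-rk$. In each of the $r$ coordinate planes, place $k$ particles at $(u_a,v_a)=(\tau,\tau^{-1})$, where $\tau^k=1$. Give the other $M$ particles zero momentum, and call the configuration $x$. Its Gram matrix has rank $2r\ge d-1$, so we may take a slice $E=E'\oplus V^M$.

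The stabiliser $\Gamma$ has order at most $n!$. It contains $S_M$, together with independent rotations of order $k$ in the $r$ planes, each accompanied by a permutation of the corresponding polygon. Let $I\subset\mathbb C[E]$ be generated by the $\Gamma$-invariants without constant term. Multiplicity is upper semicontinuous, and $o$ lies in the closure of $\mathbb C^*\pi(x)$. Hence
$$e(A)\ge e(Y,\pi(x))=e(I)/|\Gamma|\ge e(I)/n!.\tag{4}$$

We assign weights to the coordinates of $E$. On $V^M$, every $u_a$ has weight $1/k$. If $d$ is odd, $z$ has weight $1/k$. If $d$ is even, $v_1$ has weight $1/b$. All other coordinates, including those of $E'$, have weight $1$.

Restrict a generator of $I$ to $V^M$, and split it into pieces that are homogeneous in each of the $d$ types of coordinate. Each piece is $S_M$-invariant, and its degrees in $u_a$ and $v_a$ are congruent modulo $k$. If its weight is below $1$, both degrees are below $k$, so they are equal. This leaves two cases.

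* For odd $d$, the piece involves only $z$. It is a polynomial in the power sums of $z$ of degree below $k$.
* For even $d$, it involves only $u_1$ and $v_1$. It is a polynomial in the power sums $\sum u_1^iv_1^j$ with $i,j<b$.

In both cases $I$ is contained in an ideal $J$ generated by at most $k$ nonconstant power sums and by the monomials of weight at least $1$.

Now $D$ general linear combinations of these generators form a reduction of $J$ at the origin. After Gaussian elimination, at most $k$ of them involve the power sums. Those have weighted order at least $1/k$, and the others have weighted order at least $1$. The multiplicity of an isolated zero is at least the product of the weighted orders divided by the product of the weights. Therefore
$$e(I)\ge e(J)\ge k^{-k}\cdot\begin{cases}k^{(r+1)M},&d\text{ odd},\\(k^rb)^M,&d\text{ even}.\end{cases}$$
Both expressions are $(n!)^{(d+1)/2-o(1)}$, and (4) finishes the proof. $\square$

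Appendix A gives the matching upper bound for $d=2$. Together with Theorem 3.2, this proves Theorem 2.2(2).

## 6 Giving up independence

With $D$ inputs, the sheets lie on top of each other over an open set. One more input allows them to be pulled apart.

*Proof of the upper bound in Theorem 2.2(3):* Put $N=2D+2-m$. Let $P$ be the space of polynomials of degree at most $N$ in the MAG. Its elements take arbitrary values at any $N+1$ distinct points of $Y$. Set $\xi_1=1$, and choose $\theta_1,\dots,\theta_m,\xi_2,\dots,\xi_N\in P$.

For $2\le k\le N+1$, call $k$ distinct points *bad* if $\theta$ agrees on them and their vectors $\xi(y)\in\mathbb C^N$ are linearly dependent. For fixed points, the first condition has codimension $(k-1)m$ in the space of choices. The second says that a $(k-1)\times(N-1)$ matrix of differences has rank below $k-1$, which has codimension $N-k+1$. The points themselves depend on $kD$ parameters, and
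$$kD-(k-1)m-(N-k+1)=-1-(k-2)(m-D-1)<0.$$
So a general choice has no bad tuples. The case $k=N+1$ shows that every fibre has at most $N$ points. The other cases show that the fibre test is passed. $\square$

*Proof of the lower bound:* Choose a prime $k$ with $\sqrt n\le k\le2\sqrt n$, and put $c=\lfloor n/k\rfloor\ge d$. Let $h\in SO(d)$ have order $k$, and let $a_1,\dots,a_c\in V$ be general. Let $x$ consist of the $ck$ momenta $h^ja_s$, completed by fewer than $k$ zeros. Scale $x$ so that $\pi(x)$ is interior to $X$.

Suppose that a rotation $h'$ permutes these momenta. The numbers $a_s\cdot a_s$ are distinct and nonzero, so $h'a_s=h^{j_s}a_s$ for some $j_s$. Then $a_s\cdot a_t=a_s\cdot h^{j_t-j_s}a_t$, which by genericity forces $j_s\equiv j_t\pmod k$. Since the $a_s$ span $V$, it follows that $h'$ is a power of $h$.

The stabiliser $\Gamma$ thus projects onto $\langle h\rangle$. Let $\Gamma_0$ be the kernel. The permutation part of any $\gamma\notin\Gamma_0$ has at most $c+k$ cycles. A vector of $V^n$ fixed by $\gamma$ is determined by one momentum in each cycle, so on the slice $E$ we have
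$$\dim E^\gamma\le d(c+k)\le3d\sqrt n.\tag{5}$$

Now let $\theta\in A^m$ and $\xi_1,\dots,\xi_N$ pass the fibre test. We may assume $\xi_1(x)\ne0$. Distinct points in one fibre have independent $\xi$-vectors. Hence the $L=m+N-1$ holomorphic functions $\theta_j$ and $\xi_i/\xi_1$, for $i\ge2$, separate the points near $\pi(x)$. Pull them back to $E$ and equate their values at two points. This gives $L$ equations near the origin of $E\times E$, whose zero set is the union of the graphs of the elements of $\Gamma$.

We apply Grothendieck's connectedness theorem [17, Chapter 19]. It says that if the components of the zero set of $L$ elements of a complete regular local ring of dimension $2D$ are divided into two nonempty classes, then the two unions meet in dimension at least $2D-L-1$.

Divide the graphs according to membership in $\Gamma_0$. The graphs of $\gamma$ and $\gamma'$ meet in a copy of the fixed space of $\gamma^{-1}\gamma'$. So (5) gives $2D-m-N\le3d\sqrt n$. $\square$

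The case $N=1$ shows that any set of invariant polynomials separating the points of $Y$ has at least $2D-O(\sqrt n)$ elements. The general bound $2D+1$ is therefore asymptotically optimal for identical particles.

## 7 Discussion

In the complex setting of the approximation theorems of [1], the rule of thumb proposed there is exact: a HD network needs one node for each secondary. For many identical particles, no choice of HD makes this affordable. Homogeneity is responsible for the growth $e^{\kappa_dn^2}$, and insisting on the least number of inputs still costs a power of $n!$. One redundant input removes both obstructions.

There are limits to these results. For $d\ge3$ we have determined the order of $\log e(A)$ but not its leading constant. We expect the exponent $(d-1)/2$ to be correct, as it is for $d=2$. Our width counts only the last hidden layer, and we make no claim about the conditioning or evaluation cost of the general inputs of Section 6. The lower bound in that section is for multipliers $\xi_i$ fixed in advance.

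Finally, the lower bounds use complex momenta. The construction of Section 6 can be carried out with real coefficients, and then approximates every continuous function of the invariants on compact sets of real data. It would be interesting to know the least width when exactly $D$ inputs are used and only physical momenta are allowed.

## Appendix A: The sharp exponent in two dimensions

Let $d=2$, and write the momenta as $(u_i,v_i)$. The power sum $P_{a,b}=\sum_iu_i^av_i^b$ has *charge* $a-b$, and any product of total charge zero lies in $A$. Fix a small $\epsilon>0$, put $L=\lceil2/\epsilon\rceil$, and let $n$ be large.

Shepherdson [18] proved that any $s$ distinct residues modulo $c$ admit a nonempty zero sum, with repetitions allowed, of length at most $\lceil c/s\rceil$. For $c\le K$, a set of at least $\epsilon K$ integers in $[1,K]$ meets at least $\epsilon c/2$ residue classes. Hence:

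$(\ast)$ *Such a set has a nonempty sum of at most $L$ terms which is divisible by $c$.*

**Step 1: $\dim Z_{2Ln}\le2\epsilon n$.** Away from $o$ we have $v\ne0$, so $P_{0,c}\ne0$ for some $1\le c\le n$. Suppose that at least $\epsilon n$ of $P_{1,0},\dots,P_{n,0}$ are nonzero. By $(\ast)$, a product of these with a power of $P_{0,c}$ is a nonzero invariant of degree at most $2Ln$. So on $Z_{2Ln}\setminus\{o\}$ fewer than $\epsilon n$ of them are nonzero. These power sums determine $u$ up to permutation. The same argument applies to $v$, and the bound follows.

**Step 2: $\dim Z_k\le(1+O(\sqrt\epsilon))n$ for some $k=O_\epsilon(\sqrt n)$.** Put $K=\lceil\epsilon^{-1/4}\sqrt n\rceil$ and $k=\lceil2KL(1+1/\epsilon)\rceil$. At a point over $Z_k$, call a charge *active* if it is carried by a nonzero $P_{a,b}$ with $a,b\le K$ and $(a,b)\ne(0,0)$. Zero is not active.

Suppose that at least $\epsilon K$ charges of each sign are active. One of them is $-c$ with $c\ge\epsilon K$. By $(\ast)$, we can balance at most $L$ positive charges against at most $L/\epsilon$ copies of $-c$. This gives a nonzero invariant of degree at most $k$, a contradiction.

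Up to exchanging $u$ and $v$, then, all but at most $\epsilon K^2$ of the $P_{a,b}$ with $0\le a\le b\le K$ and $b>0$ vanish. Let $Z'\subset V^n$ be the cone on which all of them vanish. Each homogeneous equation lowers the dimension of a cone by at most one, so
$$\dim Z_k\le\dim Z'+\epsilon K^2.$$

Put $z_i=(u_iv_i,v_i)$. The equations of $Z'$ say that $\sum_ig(z_i)=0$ for every polynomial $g$ of degree at most $K$ with $g(0)=0$. Suppose that $\dim Z'=n+t$ with $t>0$. On a largest component, a transcendence basis of coordinates contains both coordinates of at least $t$ particles. So we may pick a point of $Z'$ at which $t$ of the $z_i$ are in general position.

Let $S=\{0,z_1,\dots,z_n\}$, and let $U_j\subset\mathbb C^S$ consist of the restrictions of polynomials of degree at most $j$. The space $U_K$ contains no idempotent $g\ne0,1$. Otherwise $g$ or $1-g$ would vanish at $0$ and have positive sum over the $z_i$.

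The linear Kneser theorem [19] states that nonzero subspaces $U,U'\subset\mathbb C^S$ satisfy
$$\dim UU'\ge\dim U+\dim U'-\dim\{g:gUU'\subset UU'\}.$$
For $i\le K$, the stabiliser $\{g:gU_i\subset U_i\}$ is a unital subalgebra contained in $U_i$. It is spanned by idempotents, so it is $\mathbb C$. By induction,
$$n\ge\dim U_{lj}-1\ge l(\dim U_j-1)\qquad(lj\le K).$$
Take $j=\lfloor4n/K\rfloor+1\le K$ and $l=\lfloor K/j\rfloor\ge K/(2j)$. If $t\ge\binom{j+2}2$, then $\dim U_j-1\ge j^2/2$, giving the contradiction $n\ge Kj/4>n$. So $t=O(n^2/K^2)=O(\sqrt\epsilon\,n)$. Since also $\epsilon K^2=O(\sqrt\epsilon\,n)$, the step follows.

We now apply Lemma 5.1. Take $k_j=k$ wherever Step 2 allows it, $k_j=2Ln$ for the other $j>2\epsilon n$, and $k_j=2n^2$ for the rest. This gives
$$n!\,e(A)\le n^{(3/2+O(\sqrt\epsilon))n}\,e^{O_\epsilon(n)}.$$
As $\epsilon$ is arbitrary, $e(A)\le(n!)^{1/2+o(1)}$. $\square$

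## Appendix B: One symmetry at a time

The factorial growth in Appendix A needs both symmetries. For $SO(2)$ alone, the quotient is the cone over $\mathbb P^{n-1}\times\mathbb P^{n-1}$, of multiplicity $\binom{2n-2}{n-1}$. For permutations alone the multiplicity, which by the proof of Theorem 3.2 is again the optimal width, is a Catalan number.

**Theorem B.1.** *The multiplicity of $(\mathbb C^2)^n/S_n$ at the origin is $\frac1{n+1}\binom{2n}n$.*

We use Haiman's description of the punctual Hilbert scheme as a complete intersection in the universal family [20]. The Segre number that appears is known (see [21, Example 13.8]). The point is to identify it with the multiplicity.

*Proof:* Let $H$ be the Hilbert scheme of $n+1$ points in $\mathbb C^2$, which is smooth and irreducible. Its universal family $\rho:\mathcal F\to H$ is finite and flat, so $\mathcal F$ is a Cohen–Macaulay variety. Write $\mathcal B=\rho_*\mathcal O_{\mathcal F}=\mathcal O\oplus\mathcal B'$, with $\mathcal B'$ the kernel of the trace, and put $\mathcal E=\mathbb C^2\oplus\mathcal B'^*$.

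Recording the marked point and the residual cycle gives a proper birational map $\mathcal F\to\mathbb C^2\times(\mathbb C^2)^n/S_n$. Its fibre $Z$ over the origin is cut out by the coordinates of the marked point and by the traces of the polynomials vanishing at $0$. Equivalently, $Z$ is the zero scheme of the section of $\rho^*\mathcal E$ given by the marked point and evaluation at it.

The support of $Z$ is the punctual Hilbert scheme, of dimension $n$. Its codimension $n+2$ is the rank of $\mathcal E$, so the section is regular. By birational invariance of Segre classes [22, §§4.2–4.3], the multiplicity is $\int_{[Z]}c(\mathcal B^*)^{-1}$.

Let $\mathbb C^*$ act on the plane with weights $(1,-1)$. Equivariantly, $\rho_*[Z]=(n+1)c_{n+2}(\mathcal E)\cap[H]$. The fixed points of $H$ are partitions. At each one, the tangent weights are plus and minus the hook lengths, and the weights of $\mathcal B^*$ are the contents.

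The Euler class of $\mathcal E$ vanishes unless the partition is a hook, with arm $a$ and leg $b=n-a$. In that case it is $(-1)^{b+1}a!\,b!$, and the tangent Euler class is $(-1)^{n+1}((n+1)a!\,b!)^2$. Localisation gives
$$\frac1{n+1}\sum_{a=0}^n\frac{(-1)^{n-a}}{a!\,(n-a)!}\,h_n(a-n,\dots,a),$$
where $h_n$ is the complete symmetric polynomial. The sum is an $n$-th finite difference divided by $n!$. It extracts the leading coefficient in $a$, which is $h_n(1,\dots,1)=\binom{2n}n$. $\square$
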